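# A short proof of distributed exponential state estimation for neutrally stable linear systems over jointly connected undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang (2022) proved that a network of Luenberger-type local observers, with arbitrary positive coupling gains, recovers the state of an observable, neutrally stable linear system exponentially over an undirected, jointly connected switching network. This paper gives a short, self-contained proof of their theorem. We write down one quadratic Lyapunov function, built from a discounted average of the future Laplacians, and differentiate it once. The proof needs no observability Gramian, no time-varying change of coordinates, and no stability theorem for time-varying or cascaded systems. It also gives an explicit lower bound on the convergence rate.

## 1 Introduction

In distributed state estimation, several agents each measure a part of the output of a plant, and each must reconstruct the whole state by exchanging estimates with its neighbors. For static networks, solutions were given by Park and Martins (2017) and Wang and Morse (2018), among others. The Luenberger-type local observers considered here are due to Kim, Shim, and Cho (2016) and Kim, Lee, and Shim (2020).

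Wang, Liu, and Morse (2020) treated switching networks that remain strongly connected. Zhang, Lu, Deng, and Chen (2021) allowed undirected networks that are only jointly connected, and obtained asymptotic convergence for neutrally stable plants with a common coupling gain. Liu and Huang (2022) then obtained exponential convergence with arbitrary positive gains. Their theorem is the subject of this paper.

We know of two proofs of that theorem. The original one establishes uniform complete observability of an auxiliary system and carries it over to the error system through a chain of reductions. More recently, Koo, Lee, and Shim (2026) proved a more general theorem, which covers directed networks and some unstable plants. They reduce the error dynamics to those of a distributed linear equation solver, whose convergence they quote from the literature.

This paper replaces these reductions by a direct computation. The graph may be disconnected at every instant, but the discounted average of its future Laplacians is always the Laplacian of a connected graph. Subtracting a small multiple of this average from the usual quadratic energy gives a strict Lyapunov function for the locally unobservable part of the error. The same computation accounts for the plant dynamics, the unequal gains, and the locally observable part of the error.

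The underlying device is not new. Making a weak Lyapunov function strict by means of an integral of the excitation is the method of Mazenc (2003), and the exponentially weighted integral over the future appears in Loría, Panteley, Popović, and Teel (2005). Related constructions for adaptive systems and consensus were given by Maghenem and Loría (2017a, 2017b) and Rueda-Escobedo and Moreno (2021). Our contribution is the particular function (9) below and the resulting proof. We do not claim the wider generality of Koo et al. (2026).

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\mathrm{col}(\cdot)$ stacks its arguments. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semi-definite. We write $\mathbf{e}^{t}$ for the exponential function.

*Terminology.* A switching signal with dwell time $\tau>0$ is a map $\sigma$ from $[0,\infty)$ to a finite set $\mathcal P$ that is constant on each interval $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\ge\tau$ for $j=0,1,2,\ldots$. The $t_j$ are its switching instants.

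## 2 Problem Formulation

The plant and the measurements of the $N$ agents are

$$
\dot x=Ax,\qquad y_i=C_ix,\qquad i=1,\ldots,N, \tag{1}
$$

where $x\in\mathbb R^n$ and $y_i\in\mathbb R^{m_i}$. Put $C=\mathrm{col}(C_1,\ldots,C_N)$. The agents communicate over an undirected switching graph $\mathcal G_{\sigma(t)}$ with weights $a_{ij}(t)$ and Laplacian $\mathcal L_{\sigma(t)}=[l_{ij}(t)]$, where $\sigma$ has dwell time $\tau$. Graph notation is collected in Appendix A.

**Problem 1.** For each agent $i$, find a linear observer with state $\hat x_i\in\mathbb R^n$, driven only by $y_i$ and the differences $\hat x_j-\hat x_i$ with its current neighbors, such that every $\hat x_i-x$ tends to zero exponentially from all initial conditions.

The assumptions are those of Liu and Huang (2022).

**Assumption 1.** $A$ is neutrally stable: its eigenvalues are semi-simple and lie on the imaginary axis.

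**Assumption 2.** $(C,A)$ is observable.

**Assumption 3.** There are $T_{\mathrm c}>0$ and switching instants $0=t_{j_0}<t_{j_1}<\cdots$ with $t_{j_{k+1}}-t_{j_k}\le T_{\mathrm c}$ such that, for every $k$, the graphs active on $[t_{j_k},t_{j_{k+1}})$ have a connected union.

Under Assumption 1, the real Jordan form of $A$ is skew-symmetric. As in Liu and Huang (2022), we work in coordinates in which $A^T=-A$. Remark 1 translates the result back to arbitrary coordinates.

## 3 Main results

Let

$$
\mathcal S_i=\{z\in\mathbb R^n: C_iA^kz=0\ \text{ for all } k\ge0\}
$$

be the unobservable subspace of agent $i$, and let $M_i$ be the orthogonal projection onto it. Let the columns of $D_i$ be an orthonormal basis of $\mathcal S_i^\perp$, so that $D_iD_i^T=I_n-M_i$. The matrix $D_i$ may be empty. Set $A_{i\mathrm o}=D_i^TAD_i$ and $C_{i\mathrm o}=C_iD_i$.

The first lemma is the standard Kalman decomposition, which is needed to define the observer.

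**Lemma 1.** *If $A^T=-A$, then*

$$
M_iA=AM_i,\qquad D_i^TA=A_{i\mathrm o}D_i^T,\qquad C_i=C_{i\mathrm o}D_i^T, \tag{2}
$$

*and $(C_{i\mathrm o},A_{i\mathrm o})$ is observable.*

*Proof:* Since $\mathcal S_i$ is $A$-invariant, $AM_i=M_iAM_i$. Transposing gives $M_iA=M_iAM_i$, which proves the first identity. The other two follow from $D_i^TAM_i=0$ and $C_iM_i=0$. By (2), $C_{i\mathrm o}A_{i\mathrm o}^kz=C_iA^kD_iz$. If this vanishes for all $k$, then $D_iz\in\mathcal S_i\cap\mathcal S_i^\perp$, so $z=0$. $\square$

Next, let $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_N$ and $h=\max_{p\in\mathcal P}\|\mathcal L_p\|$, and define

$$
H(t)=\mathcal L_{\sigma(t)}\otimes I_n,\qquad R(t)=\int_t^\infty \mathbf e^{t-s}H(s)\,ds. \tag{3}
$$

The matrix $R$ is continuous, and

$$
0\le H\le hI,\qquad 0\le R\le hI,\qquad \dot R=R-H. \tag{4}
$$

Here and below, derivatives are taken between switching instants.

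The next lemma is the only place where observability of $(C,A)$ and connectivity are used. Its kernel argument is the known one for static graphs (Kim et al., 2020, Lemma 4), which Liu and Huang (2022) also use.

**Lemma 2.** *Under Assumptions 2 and 3, there is $\mu>0$ such that $u^TR(t)u\ge\mu\|u\|^2$ for all $u\in\mathcal S$ and $t\ge0$.*

*Proof:* The interval $[t,t+2T_{\mathrm c}]$ contains some $[t_{j_k},t_{j_{k+1}})$. Let $J\subseteq\mathcal P$ be the set of values of $\sigma$ on the latter. Each is held for at least time $\tau$, so

$$
u^TR(t)u\ \ge\ \tau\,\mathbf e^{-2T_{\mathrm c}}\sum_{p\in J}u^T(\mathcal L_p\otimes I_n)u .
$$

If the right side vanishes at $u=\mathrm{col}(u_1,\ldots,u_N)\in\mathcal S$, then $u_i=u_j$ along every edge of a connected graph. All $u_i$ then equal one vector of $\bigcap_i\mathcal S_i$, which is $\{0\}$ by Assumption 2. Hence the right side is positive definite on $\mathcal S$. There are finitely many sets $J$, so one $\mu$ serves for all $t$. $\square$

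The local observers of Liu and Huang (2022) are

$$
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+\gamma_iM_i\sum_{j=1}^Na_{ij}(t)(\hat x_j-\hat x_i). \tag{5}
$$

Here the gains $\gamma_i>0$ are arbitrary, and $L_i=D_iL_{i\mathrm o}$, where $L_{i\mathrm o}$ is any matrix that makes $F_i=A_{i\mathrm o}-L_{i\mathrm o}C_{i\mathrm o}$ Hurwitz. Such a matrix exists by Lemma 1.

Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and largest gains. Choose $\alpha>0$ so that every $F_i+\alpha I$ is Hurwitz, and put

$$
\varepsilon=\frac1{1+2h^2\gamma_{\max}^2},\qquad \beta=\frac{\varepsilon\mu\gamma_{\min}}4. \tag{6}
$$

**Theorem 1.** *Under Assumptions 1 to 3, the observers (5) solve Problem 1 for all positive $\gamma_1,\ldots,\gamma_N$. More precisely, let $e=\mathrm{col}(e_1,\ldots,e_N)$ with $e_i=\hat x_i-x$. For each $0<\lambda<\min\{\alpha,\beta\}$ there is a constant $K$ such that every solution satisfies*

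$$
\|e(t)\|\le K\mathbf e^{-\lambda(t-s)}\|e(s)\|,\qquad t\ge s\ge0 .
$$

*Proof:* Let $M$ and $\Gamma$ be block diagonal with blocks $M_i$ and $\gamma_iI_n$, respectively. Split $e$ into the orthogonal parts $u=Me\in\mathcal S$ and $w=e-u$. The errors obey

$$
\dot e_i=(A-L_iC_i)e_i-\gamma_iM_i\sum_{j=1}^Nl_{ij}(t)e_j .
$$

Multiplying by $D_i^T$ and using (2) gives $D_i^T\dot e_i=F_iD_i^Te_i$. Since the blocks of $w$ are $D_iD_i^Te_i$, there is a constant $\kappa$ with

$$
\|w(t)\|\le\kappa\,\mathbf e^{-\alpha(t-s)}\|w(s)\|. \tag{7}
$$

Multiplying instead by $M_i$, and using (2) and $M_iL_i=0$, gives

$$
\dot u=(I_N\otimes A)u-v,\qquad v:=\Gamma MHe. \tag{8}
$$

Now define

$$
V=u^T\big(\Gamma^{-1}-\varepsilon R(t)\big)u. \tag{9}
$$

By (6), $\varepsilon h\le1/(2\gamma_{\max})$, so (4) yields

$$
\frac{\|u\|^2}{2\gamma_{\max}}\le V\le\frac{\|u\|^2}{\gamma_{\min}}. \tag{10}
$$

The matrix in (9) has the form $X\otimes I_n$ with $X$ symmetric. Since $X\otimes A$ is skew-symmetric, the first term of (8) contributes nothing to $\dot V$. Using $\dot R=R-H$ and $Mu=u$, we obtain

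$$
\dot V=-2u^THe+\varepsilon\big(u^THu-u^TRu+2u^TRv\big).
$$

The two cross terms satisfy

$$
\begin{aligned}
-2u^THe&=w^THw-u^THu-e^THe,\\
2u^TRv&\le\tfrac12u^TRu+2v^TRv\le\tfrac12u^TRu+2h^2\gamma_{\max}^2\,e^THe .
\end{aligned}
$$

The first line is the expansion of $(e-u)^TH(e-u)$. The second uses $(u-2v)^TR(u-2v)\ge0$, then $v^TRv\le h\gamma_{\max}^2\|He\|^2$ and $H^2\le hH$. Therefore

$$
\dot V\le-\frac\varepsilon2u^TRu+w^THw-(1-\varepsilon)\,u^THu-(1-2\varepsilon h^2\gamma_{\max}^2)\,e^THe .
$$

Both factors in parentheses are nonnegative by (6). Dropping these two terms and applying Lemma 2 and (10) gives

$$
\dot V\le-2\beta V+h\|w\|^2. \tag{11}
$$

Replace $\beta$ by the smaller number $\lambda$, multiply by $\mathbf e^{2\lambda(t-s)}$, and integrate using (7). Since $V$ is continuous across the switching instants,

$$
\mathbf e^{2\lambda(t-s)}V(t)\le V(s)+\frac{h\kappa^2}{2(\alpha-\lambda)}\|w(s)\|^2 .
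$$

The theorem follows from this bound, (7), (10), and $\|e\|^2=\|u\|^2+\|w\|^2$. $\square$

**Remark 1.** If $A$ satisfies Assumption 1 but is not skew-symmetric, take a real $P$ with $P^{-1}AP$ skew-symmetric. Construct $L_i$ and $M_i$ for the pair $(C_iP,P^{-1}AP)$, and use $PL_i$ and $PM_iP^{-1}$ in (5). This is the design in Remark 8 of Liu and Huang (2022). The vectors $P^{-1}e_i$ satisfy exactly the error equation treated above, so Theorem 1 holds with $K$ multiplied by $\|P\|\|P^{-1}\|$.

**Remark 2.** The proof above shares with the original one the Kalman decomposition and the kernel argument of Lemma 2. The passage from (9) to the end of the proof replaces all of the following steps of Liu and Huang (2022):

1. the transfer of uniform complete observability under output injection, quoted from Anderson (1977);
2. the Gramian estimate and its iteration over time windows, which give uniform asymptotic stability;
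3. the quoted equivalence of uniform asymptotic and exponential stability;
4. the time-varying change of coordinates that removes $A$;
5. the quoted perturbation lemma that restores the observable part of the error.

The proof of Theorem 3 of Koo et al. (2026) uses step 3 and counterparts of steps 4 and 5, together with a primary decomposition of $A$. In place of steps 1 and 2, their Proposition 6 quotes the convergence of the linear equation solver. None of these results is used here.

**Remark 3.** The matrix $R$ serves only in the analysis, so the agents need no knowledge of the future graphs. The dwell time and the finiteness of $\mathcal P$ can also be dispensed with. Let $\mathcal L(t)$ be a bounded, piecewise continuous Laplacian of an undirected graph such that, for some $T,\delta>0$,

$$
\int_t^{t+T}\mathcal L(s)\,ds\ge\delta\mathcal L_{\mathrm K},\qquad t\ge0,
$$

where $\mathcal L_{\mathrm K}$ is the Laplacian of the complete graph with unit weights. Then $R(t)\ge\delta\mathbf e^{-T}\mathcal L_{\mathrm K}\otimes I_n$, which is positive definite on $\mathcal S$ as in Lemma 2. Under Assumptions 1 and 2, the proof of Theorem 1 applies unchanged with $h=\sup_t\|\mathcal L(t)\|$.

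## 4 A numerical example

We evaluate (9) for the three-inertia plant used by Liu and Huang (2022). Its angles $q_1,q_2,q_3$ oscillate in three modes with distinct frequencies and shapes $(1,\sqrt2,1)$, $(1,0,-1)$, and $(1,-\sqrt2,1)$. The measurements are $q_1+q_3$, $q_2$, and $q_3-q_1$. The first two sensors miss only the second mode, and the third sees only that mode. In modal coordinates with $A^T=-A$, we thus have $\mathcal S_1=\mathcal S_2=\mathcal S_3^\perp$.

Take unit weights and unit gains. Let the only edge be $\{1,2\}$ on $[0,1)$ and $\{2,3\}$ on $[1,3)$, repeated with period $3$. Then $h=2$, $\varepsilon=1/9$, and

$$
V=\|u\|^2-\tfrac19u^TRu,\qquad u^TRu=r(t)\|u_1-u_2\|^2+(1-r(t))\|u_2-u_3\|^2 .
$$

Here $r$ is the continuous $3$-periodic function with $\dot r=r-1$ on $(0,1)$ and $\dot r=r$ on $(1,3)$. Its extreme values are $1/(1+\mathbf e+\mathbf e^2)>0.09$ and $\mathbf e^2/(1+\mathbf e+\mathbf e^2)<0.67$.

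On $\mathcal S$ we have $u_2\perp u_3$, so $u^TRu$ splits into $(1-r)\|u_3\|^2$ and a form in $(u_1,u_2)$ whose $2\times2$ coefficient matrix has determinant $r(1-r)$ and trace $1+r$. Hence

$$
u^TRu\ge\frac{r(1-r)}{1+r}\|u\|^2\ge0.075\,\|u\|^2 .
$$

Theorem 1 then guarantees every rate below $\min\{\alpha,1/480\}$. The constants in (6) were chosen for brevity, and this bound is not meant to be sharp.

## 5 Conclusion

The theorem of Liu and Huang on observable, neutrally stable plants over undirected, jointly connected networks follows from one differential inequality for the explicit function (9). The argument allows arbitrary positive coupling gains and bounds the convergence rate from below. It relies on the symmetry of the Laplacians and the skew-symmetry of $A$. Whether an equally short, self-contained argument covers the full setting of Koo et al. (2026) is left open.

## Appendix A: Notation on graph

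An undirected weighted graph on $\{1,\ldots,N\}$ is given by weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$. Nodes $i$ and $j$ are neighbors, and $\{i,j\}$ is an edge, when $a_{ij}>0$. The graph is connected if any two nodes are joined by a path. A union of graphs is formed by taking the union of their edge sets.

The Laplacian $\mathcal L=[l_{ij}]$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. For $u=\mathrm{col}(u_1,\ldots,u_N)$ with $u_i\in\mathbb R^n$,

$$
u^T(\mathcal L\otimes I_n)u=\sum_{i<j}a_{ij}\|u_i-u_j\|^2 .
$$

Given graphs $\mathcal G_p$ with Laplacians $\mathcal L_p$, $p\in\mathcal P$, the switching graph $\mathcal G_{\sigma(t)}$ is the one selected by $\sigma$ at time $t$.

## References

Anderson, B. D. O. (1977). Exponential stability of linear equations arising in adaptive identification. *IEEE Transactions on Automatic Control*, 22.

Kim, T., Lee, C., & Shim, H. (2020). Completely decentralized design of distributed observer for linear systems. *IEEE Transactions on Automatic Control*, 65.

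Kim, T., Shim, H., & Cho, D. D. (2016). Distributed Luenberger observer design. *Proc. IEEE Conference on Decision and Control*.

Koo, S., Lee, J. G., & Shim, H. (2026). On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065.

Liu, T., & Huang, J. (2022). Distributed exponential state estimation of linear systems over jointly connected switching networks. arXiv:2205.00218.

Loría, A., Panteley, E., Popović, D., & Teel, A. R. (2005). A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems. *IEEE Transactions on Automatic Control*, 50.

Maghenem, M., & Loría, A. (2017a). Strict Lyapunov functions for time-varying systems with persistency of excitation. *Automatica*, 78.

Maghenem, M., & Loría, A. (2017b). Lyapunov functions for persistently-excited cascaded time-varying systems: Application to consensus. *IEEE Transactions on Automatic Control*, 62.

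Mazenc, F. (2003). Strict Lyapunov functions for time-varying systems. *Automatica*, 39.

Park, S., & Martins, N. C. (2017). Design of distributed LTI observers for state omniscience. *IEEE Transactions on Automatic Control*, 62.

Rueda-Escobedo, J. G., & Moreno, J. A. (2021). Strong Lyapunov functions for two classical problems in adaptive control. *Automatica*, 124, 109250.

Wang, L., Liu, J., & Morse, A. S. (2020). A distributed observer for a continuous-time linear system with time-varying network. arXiv:2003.02134.

Wang, L., & Morse, A. S. (2018). A distributed observer for a time-invariant linear system. *IEEE Transactions on Automatic Control*, 63.

Zhang, L., Lu, M., Deng, F., & Chen, J. (2021). Distributed state estimation of linear systems under uniformly connected switching networks. *Proc. American Control Conference*.
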